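\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of local controllability to trajectories\\ for the Fisher--Stefan system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boutaayamou, Et-tahri, Maniar and Periago proved that the one-dimensional Fisher--Stefan system, with a Neumann control at the fixed end, is locally exactly controllable to its smooth trajectories, in both the density and the free boundary. We give a short, self-contained proof. The only linear system we control is the constant-coefficient heat equation together with the time integral of its boundary flux. Its Carleman estimate follows by expanding two squares with an explicit weight. All other terms, including the nonlocal ones, are handled by one contraction. The proof applies to every locally Lipschitz reaction term.
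\end{abstract}

\section{Introduction and main results}\label{sec1}

The Fisher--KPP equation $\varrho_t-\varrho_{xx}=\varrho(1-\varrho)$ describes a population that diffuses and grows logistically. Du and Lin \cite{DL} posed it on an interval $(0,L(t))$ whose right end moves by Stefan's law. With a flux control $u$ at the left end and a reaction term $f$, the model reads
\begin{equation}\label{s1}
\left\{
\begin{aligned}
&\varrho_t-\varrho_{xx}=f(\varrho) &&\text{in } Q_L:=\{(x,t):0<x<L(t),\ 0<t<T\},\\
&\varrho_x(0,t)=u(t),\quad \varrho(L(t),t)=0 &&\text{in }(0,T),\\
&L'(t)=-\mu\varrho_x(L(t),t) &&\text{in }(0,T),\\
&L(0)=L_0,\quad \varrho(\cdot,0)=\varrho_0 .
\end{aligned}
\right.
\end{equation}
Here $T,\mu>0$. The \textbf{Fisher--Stefan} system is the case $f(\varrho)=\varrho(1-\varrho)$.

For free-boundary problems of this type, local null controllability of the density alone was obtained in \cite{FLM,FS}. Geshkovski and Zuazua \cite{GZ} also prescribed the final position of the boundary, for a viscous Burgers flow near a constant velocity. Local controllability of both components to a time-dependent trajectory was proved by B\'arcena-Petisco, Fern\'andez-Cara and Souza \cite{BFS} for $f=0$ with a Dirichlet control, and by Boutaayamou, Et-tahri, Maniar and Periago \cite{BEMP} for the Fisher--Stefan system.

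The last two papers share one method, which is the only one we know of for this result. The system is linearized along the trajectory, and the adjoint then has a boundary condition that is nonlocal in space and time. One needs well-posedness of the linearized system, well-posedness of its adjoint, and a Carleman estimate for the nonlocal boundary condition. These three results are proved in \cite{BFS} and imported in \cite{BEMP}. A second Carleman estimate removes the singularity of the weights at $t=0$, and the Lyusternik--Graves theorem concludes.

The proof below uses none of these results. We control only the system
\[
z_t-z_{yy}=F,\qquad z(0,t)=0,\qquad k'(t)=z_y(0,t),
\]
where $y=0$ is the free boundary, and we put everything else into $F$. This works because the Carleman weight for the state is largest at the free boundary and decays at least like $e^{-sy}$ away from it. The nonlocal terms involve only $k$ and $k'$, which are estimated with that largest weight. When they are used as sources, integration in $y$ gains a factor $s^{-1/2}$, so they are small for large $s$.

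Several ingredients come from earlier work. The change of variables to a fixed interval is that of \cite{BFS,BEMP}, and the duality argument is due to Fursikov and Imanuvilov \cite{FI}. Weights that are finite and steeply decreasing at $t=0$ appear in Badra, Ervedoza and Guerrero \cite{BEG}. Interior and boundary operators are conjugated together in Carleman estimates for dynamic boundary conditions \cite{MMS}. A large Carleman parameter is used to obtain a contraction for semilinear heat equations in \cite{HLP,BLM}. What we add is the reduction to the system above and a weight for which its Carleman estimate is elementary.

\subsection{Main result and reformulation of the problem}

Fix $L_\star>0$. We write $H^{2,1}$ for the space of functions that are square integrable together with two space derivatives and one time derivative.

\begin{definition}[\cite{BEMP}]\label{def}
A \emph{smooth trajectory} is a solution $(\bar\varrho,\bar L,\bar u)$ of \eqref{s1}, with its own initial data $(\bar\varrho_0,\bar L_0)$, such that $\bar L>L_\star$ on $[0,T]$ and
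\[
\bar\varrho\in H^{2,1}(Q_{\bar L})\cap W^{1,\infty}(0,T;H^1(0,\bar L(t))),\qquad
\bar L\in W^{1,\infty}(0,T),\qquad \bar u\in H^{1/4}(0,T).
\]
\end{definition}

\begin{theorem}\label{main}
Let $f:\mathbb R\to\mathbb R$ be locally Lipschitz and let $(\bar\varrho,\bar L,\bar u)$ be a smooth trajectory. There is $\varepsilon>0$ with the following property. If $L_0>L_\star$, $\varrho_0\in H^1(0,L_0)$, $\varrho_0(L_0)=0$ and
\[
|L_0-\bar L_0|+\|\varrho_0-\bar\varrho_0\|_{H^1(0,L_0)}<\varepsilon,
\]
then there are a control $u\in H^{1/4}(0,T)$ and a corresponding solution $(\varrho,L)\in H^{2,1}(Q_L)\times H^1(0,T)$ of \eqref{s1} such that $L>L_\star$ on $[0,T]$ and
\[
L(T)=\bar L(T),\qquad \varrho(\cdot,T)=\bar\varrho(\cdot,T)\ \text{ in }(0,\bar L(T)).
\]
\end{theorem}

\begin{remark}
For $f(\varrho)=\varrho(1-\varrho)$ this is \cite[Theorem~1]{BEMP}. To give the hypothesis a meaning when $L_0>\bar L_0$, we extend $\bar\varrho_0$ by zero; any other fixed $H^1$ extension works as well. The statement in \cite{BEMP} also lists the equality $u(0)=\varrho_{0,x}(0)$. At this regularity it is not a constraint, since functions in $H^{1/4}(0,T)$ have no trace at $0$ and $\varrho_{0,x}$ is only in $L^2$. Whenever $\varrho_{0,x}(0)$ is defined, one takes the representative of $u$ with that value at $0$.
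\end{remark}

We use three classical facts, in which $I$ is a bounded interval; see \cite{LM} for the first two and \cite{H} for the third.
\begin{itemize}
\item[(F1)] $H^{2,1}(I\times(0,T))$ embeds continuously in $C([0,T];H^1(I))$. For $z$ in this space, the trace of $z_y$ at either end of $I$ belongs to $H^{1/4}(0,T)$.
\item[(F2)] The heat equation on $I$ with zero Dirichlet conditions, an $L^2$ source and an $H^1_0$ initial datum has a solution in $H^{2,1}(I\times(0,T))$.
\item[(F3)] Distributional solutions of $v_t=v_{yy}$ in an open set are $C^\infty$.
\end{itemize}

Set $\psi(y,t):=\varrho((1-y)L(t),t)$ for $0<y<1$, and $h:=L^2$. The equations in \eqref{s1} become
\begin{equation}\label{s2}
h\psi_t-\psi_{yy}+\frac{1-y}{2}h'\psi_y=hf(\psi),\qquad \psi(0,t)=0,\qquad h'=2\mu\psi_y(0,\cdot),
\end{equation}
together with $u=-\psi_y(1,\cdot)/L$. The last relation will serve as the definition of $u$, so no condition is imposed at $y=1$.

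Let $(\bar\psi,\bar h)$ correspond to the trajectory. Then $\bar\psi\in H^{2,1}$, $\bar h>L_\star^2$, and
\begin{equation}\label{bdd}
\bar\psi,\quad \bar\psi_y,\quad \bar\psi_t,\quad \bar h'\quad\text{are bounded.}
\end{equation}
Indeed, since $H^1\subset L^\infty$, Definition~\ref{def} bounds the density and its time derivative. The equation then bounds its second space derivative in $L^\infty(0,T;L^2)$, and hence the first one in $L^\infty$. This holds whether the $W^{1,\infty}$ condition is read on $\bar\varrho$ or, as in \cite{BFS}, on $\bar\psi$.

In the time variable $\tau(t):=\int_0^t\bar h(r)^{-1}\dd r$, the differential equations in \eqref{s2} read
\[
\frac{h}{\bar h}\psi_\tau-\psi_{yy}+\frac{1-y}{2\bar h}h_\tau\psi_y=hf(\psi),\qquad h_\tau=2\mu\bar h\,\psi_y(0,\cdot).
\]
Subtract the same equations for $(\bar\psi,\bar h)$, multiply the first difference by $2\mu\bar h$, and put
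\[
z:=2\mu\bar h\,(\psi-\bar\psi),\qquad k:=h-\bar h .
\]
Writing $t$ and $T$ again for $\tau$ and $\tau(T)$, we obtain the equivalent system
\begin{equation}\label{s3}
\left\{
\begin{aligned}
&z_t-z_{yy}=\mathcal N(z,k) &&\text{in } Q:=(0,1)\times(0,T),\\
&z(0,t)=0,\quad k'(t)=z_y(0,t) &&\text{in }(0,T),\\
&z(\cdot,0)=z_0,\quad k(0)=k_0,
\end{aligned}
\right.
\end{equation}
where
\begin{equation}\label{N}
\mathcal N(z,k):=g(y,t,z,k)+a_1z_y+a_2k'+a_3kz_t+a_4k'z_y
\end{equation}
and, with derivatives taken in the new time,
\begin{gather*}
a_1=-\frac{(1-y)\bar h'}{2\bar h},\qquad a_2=-\mu(1-y)\bar\psi_y,\qquad a_3=-\frac1{\bar h},\qquad a_4=-\frac{1-y}{2\bar h},\\
g=2\mu\bar h\Big[(\bar h+k)f\Big(\bar\psi+\frac{z}{2\mu\bar h}\Big)-\bar hf(\bar\psi)\Big]-2\mu\bar\psi_tk+\Big(1+\frac k{\bar h}\Big)\frac{\bar h'}{\bar h}z .
\end{gather*}
We shall use these formulas only through the following consequence of \eqref{bdd}.
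\begin{itemize}
\item[(H)] The $a_i$ belong to $L^\infty(Q)$. The function $g$ is measurable, $g(y,t,0,0)=0$, and $g$ is Lipschitz in $(z,k)\in[-1,1]^2$, uniformly in $(y,t)$.
\end{itemize}

\begin{theorem}\label{null}
Let $T>0$ and assume \textup{(H)}. There are $\delta,K>0$ such that, whenever $z_0\in H^1(0,1)$, $z_0(0)=0$, $k_0\in\mathbb R$ and
\[
d:=\|z_0\|_{H^1(0,1)}+|k_0|\le\delta,
\]
system \eqref{s3} has a solution $(z,k)\in H^{2,1}(Q)\times H^1(0,T)$, of norm at most $Kd$, with $z(\cdot,T)=0$ and $k(T)=0$.
\end{theorem}

\begin{proof}[Proof that Theorem~\ref{null} implies Theorem~\ref{main}]
The data are $k_0=L_0^2-\bar L_0^2$ and
\[
\frac{z_0(y)}{2\mu\bar L_0^2}=(\varrho_0-\bar\varrho_0)((1-y)L_0)+\big[\bar\varrho_0((1-y)L_0)-\bar\varrho_0((1-y)\bar L_0)\big],
\]
so $z_0(0)=0$. In $H^1(0,1)$, the first term is $O(\varepsilon)$, and the bracket tends to $0$ as $L_0\to\bar L_0$ by continuity of dilations. For small $\varepsilon$, Theorem~\ref{null} therefore applies, and $h:=\bar h+k>L_\star^2$.

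Return to the original time, which is a bi-Lipschitz change. Then $\psi:=\bar\psi+z/(2\mu\bar h)\in H^{2,1}$ and $h\in H^1$ solve \eqref{s2}, and they equal $\bar\psi$ and $\bar h$ at time $T$. Put $L:=\sqrt h$ and $\varrho(x,t):=\psi(1-x/L(t),t)$. Since $L'\in L^2$ and $\psi_y\in L^\infty(0,T;L^2)$, the derivative $\varrho_t=\psi_t+(1-y)L'\psi_y/L$ is square integrable, so $\varrho\in H^{2,1}(Q_L)$. Multiplication by $1/L\in H^1(0,T)$ is bounded on $L^2$ and on $H^1$, hence on $H^{1/4}$. By (F1), $u:=-\psi_y(1,\cdot)/L$ belongs to $H^{1/4}(0,T)$.
\end{proof}

\noindent\textbf{Structure of this paper.} Section~\ref{sec2} solves \eqref{s3} with a given source in place of $\mathcal N$. Section~\ref{sec3} proves Theorem~\ref{null} by contraction. Section~\ref{sec4} contains closing comments.

\section{Study of the linear system}\label{sec2}

We consider
\begin{equation}\label{lin}
z_t-z_{yy}=F\ \text{ in }Q,\qquad z(0,\cdot)=0,\qquad k'=z_y(0,\cdot),\qquad z(\cdot,0)=z_0,\qquad k(0)=k_0 .
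\end{equation}
The solution will be built on the larger rectangle $\tilde Q:=(0,2)\times(0,T)$. For $s\ge4\max\{1,1/T\}$, set
\[
\xi(t):=\frac{sT}{T-t},\qquad p(y):=2-y-\frac{y^2}2,\qquad \alpha(y,t):=\xi(t)p(y)-10s^2t .
\]
With $\nu:=1/(sT)\le1/4$, we have in $\tilde Q$
\begin{equation}\label{w1}
\xi\ge s\ge4,\qquad \xi'=\nu\xi^2,\qquad p\le 2,\qquad \alpha_y=-(1+y)\xi,\qquad \alpha_t=\nu\xi^2p-10s^2 .
\end{equation}
Constants denoted by $C$, $C_0$, $C_1$ do not depend on $s$. Those denoted by $C_s$, $K_s$ may depend on $s$. None depends on $F$, $z_0$ or $k_0$.

\subsection{A Carleman estimate for the adjoint system}

Let $\mathcal D:=C_c^\infty([0,2)\times[0,T))$; its elements need not vanish at $y=0$ or at $t=0$. For $\varphi\in\mathcal D$, put
\[
J\varphi:=\Big(e^{-\alpha}(\varphi_t+\varphi_{yy}),\ \xi^{-1/2}(e^{-\alpha}\varphi_t)(0,\cdot)\Big)\in\mathcal H:=L^2(\tilde Q)\times L^2(0,T).
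\]

\begin{proposition}\label{carl}
For every $\varphi\in\mathcal D$, the function $w:=e^{-\alpha}\varphi$ satisfies
\[
\iint_{\tilde Q}\xi^3w^2\dd y\dd t+\int_0^2w(y,0)^2\dd y+w(0,0)^2\le\|J\varphi\|_{\mathcal H}^2 .
\]
\end{proposition}

\begin{proof}
Let $b:=(1+y)\xi$ and $q:=b^2+\alpha_t$. The first component of $J\varphi$ is
\[
(w_{yy}+qw)+(w_t-2bw_y-\xi w).
\]
Its square is at least twice the product of the two brackets. Since $b_y=\xi$, this double product equals
\[
4\xi w_y^2+(2bq_y-q_t)w^2+\big(qw^2-w_y^2\big)_t-2\big(bw_y^2+bqw^2+\xi ww_y-w_yw_t\big)_y .
\]
The square of the second component is, at $y=0$,
\[
\xi^{-1}(w_t+\alpha_tw)^2=\xi^{-1}(w_t^2+\alpha_t^2w^2)+\gamma\,(w^2)_t,\qquad
\gamma(t):=\frac{\alpha_t(0,t)}{\xi}=2\nu\xi-\frac{10s^2}{\xi}.
\]
Integrate both expressions and add them. At $y=0$ we have $b=\xi$ and $q=\xi^2+\alpha_t$, so
\begin{equation}\label{sum}
\|J\varphi\|_{\mathcal H}^2\ge\iint_{\tilde Q}(2bq_y-q_t)w^2\dd y\dd t-\int_0^2(qw^2)(y,0)\dd y-\gamma(0)w(0,0)^2+\int_0^TB\dd t,
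\end{equation}
where, at $y=0$,
\begin{align*}
B&=2\xi w_y^2+2\xi ww_y-2w_yw_t+\xi^{-1}w_t^2+\big(2\xi q+\xi^{-1}\alpha_t^2-\gamma'\big)w^2\\
&=\xi^{-1}(w_t-\xi w_y)^2+\xi(w_y+w)^2+\xi^{-1}q^2w^2+(\xi^3-\xi-\gamma')w^2 .
\end{align*}
Now $\gamma'=2\nu^2\xi^2+10\nu s^2\le3\xi^2$ and $\xi\ge4$, so $B\ge0$. By \eqref{w1}, the other coefficients in \eqref{sum} satisfy
\begin{gather*}
2bq_y-q_t=\big[4(1-\nu)(1+y)^2-2\nu^2p\big]\xi^3\ge\xi^3,\\
-q(y,0)=s^2\big[10-(1+y)^2-\nu p\big]\ge s^2/2\ge1,\qquad -\gamma(0)=(10-2\nu)s\ge1 .
\end{gather*}
This proves the estimate.
\end{proof}

\subsection{Null controllability of system \eqref{lin}}

For $j\ge0$ let $\omega_j:=\xi^{-j}e^{\alpha}$, and write $\omega:=\omega_{3/2}$ and $\hat\omega(t):=\omega(0,t)$. Since $p\ge1/2$ on $[0,1]$,
\begin{equation}\label{w2}
\xi^2\le C_s\,\omega_j\quad\text{on }[0,1]\times[0,T),\qquad 0\le j\le2 .
\end{equation}
Let $\mathbb Y$ be the Hilbert space with norm $\|F\|_{\mathbb Y}:=\|\omega F\|_{L^2(Q)}$, and let $\mathbb X$ be the space of pairs $(z,k)$ with finite norm
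\begin{align*}
\|(z,k)\|_{\mathbb X}:={}&\|\omega_1z\|_{L^2(Q)}+\|\omega_1z_y\|_{L^2(Q)}+\|\omega_2z_t\|_{L^2(Q)}+\|\omega_2z_{yy}\|_{L^2(Q)}\\
&+\|\hat\omega k\|_{L^2(0,T)}+\|\hat\omega k'\|_{L^2(0,T)} .
\end{align*}
By \eqref{w2} and $0\le\xi'\le\xi^2$,
\begin{equation}\label{emb}
\|z\|_{H^{2,1}(Q)}+\|k\|_{H^1(0,T)}+\|\xi z\|_{L^2(Q)}+\|\xi k\|_{H^1(0,T)}\le C_s\|(z,k)\|_{\mathbb X}.
\end{equation}
Thus $z\in C([0,T];H^1(0,1))$ and $k\in C([0,T])$. Since $\xi$ is not square integrable near $T$,
\begin{equation}\label{zero}
z(\cdot,T)=0\quad\text{and}\quad k(T)=0\qquad\text{for every }(z,k)\in\mathbb X .
\end{equation}

\begin{proposition}\label{linear}
For $F\in\mathbb Y$, $z_0\in H^1(0,1)$ with $z_0(0)=0$, and $k_0\in\mathbb R$, system \eqref{lin} has a solution $(z,k)=\mathcal S(F,z_0,k_0)\in\mathbb X$, depending linearly on the data, such that
\begin{equation}\label{est}
\|\mathcal S(F,z_0,k_0)\|_{\mathbb X}\le C_0\|F\|_{\mathbb Y}+C_sd,\qquad d=\|z_0\|_{H^1(0,1)}+|k_0| .
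\end{equation}
\end{proposition}

\begin{proof}
Extend $F$ by zero to $\tilde Q$, and $z_0$ by even reflection about $y=1$. Then $F\in L^2(\tilde Q)$ and $z_0\in H^1_0(0,2)$. Put $M:=\|F\|_{\mathbb Y}+C_sd$, with $C_s$ large enough.

\smallskip
\emph{Step 1: duality.} By Proposition~\ref{carl}, the linear form
\[
\ell(\varphi):=\iint_{\tilde Q}F\varphi\dd y\dd t+\int_0^2z_0(y)\varphi(y,0)\dd y+k_0\varphi(0,0)
\]
satisfies $|\ell(\varphi)|\le M\|J\varphi\|_{\mathcal H}$ on $\mathcal D$. By the Riesz theorem there is a unique $V=(V_1,V_2)$ in the closure of $J\mathcal D$ with $\ell(\varphi)=-\langle V,J\varphi\rangle_{\mathcal H}$. It is linear in the data, and $\|V\|_{\mathcal H}\le M$. Set $z:=e^{-\alpha}V_1$ and $k:=\xi^{-1/2}e^{-\alpha(0,\cdot)}V_2$. Then
\begin{equation}\label{L2}
\|\omega_0z\|_{L^2(\tilde Q)}\le M,\qquad \|\hat\omega k\|_{L^2(0,T)}\le M,
\end{equation}
and
\begin{equation}\label{weak}
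-\iint_{\tilde Q}z(\varphi_t+\varphi_{yy})\dd y\dd t-\int_0^Tk(t)\varphi_t(0,t)\dd t=\ell(\varphi)\qquad\text{for all }\varphi\in\mathcal D .
\end{equation}

\emph{Step 2: $(z,k)$ solves \eqref{lin}.} Let $z^\sharp\in H^{2,1}(\tilde Q)$ be given by (F2) with source $F$ and datum $z_0$. By \eqref{weak}, the function $v:=z-z^\sharp$ satisfies $\iint_{\tilde Q}v(\varphi_t+\varphi_{yy})=0$ for all $\varphi\in\mathcal D$ vanishing at $y=0$. Extend $v$ oddly in $y$, and by zero for $t<0$. Taking $\varphi(y,t)=\Phi(y,t)-\Phi(-y,t)$ for a test function $\Phi$, we see that the extension solves the heat equation in distributions on $(-2,2)\times(-\infty,T)$. By (F3) it is smooth, so it vanishes at $y=0$ and at $t=0$. Hence $z\in H^{2,1}((0,r)\times(0,T'))$ for all $r<2$ and $T'<T$, and
\[
z_t-z_{yy}=F,\qquad z(0,\cdot)=0,\qquad z(\cdot,0)=z_0 .
\]
Integrating by parts in \eqref{weak} for a general $\varphi\in\mathcal D$ now leaves
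\[
\int_0^Tz_y(0,t)\varphi(0,t)\dd t=-\int_0^Tk(t)\varphi_t(0,t)\dd t-k_0\varphi(0,0).
\]
This says that $k'=z_y(0,\cdot)$ and $k(0)=k_0$.

\smallskip
\emph{Step 3: derivatives of $z$.} Fix $\chi\in C_c^\infty([0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. Put $m_1:=\chi\omega_1$ and $m_2:=\chi^2\omega_2$. By \eqref{w1}, $|\partial_y\omega_j|\le3\xi\omega_j$ and $\partial_t\omega_j\le\xi^2\omega_j$. Therefore
\[
m_1^2=\omega_0m_2,\qquad |m_{1,y}|\le C\omega_0,\qquad |m_{2,y}|\le Cm_1,\qquad m_2m_{2,t}\le m_1^2,\qquad m_2\le\omega .
\]
Take norms and integrals over $(0,2)\times(0,T')$ with $T'<T$. The quantities
\[
E_1:=\|m_1z_y\|,\qquad E_2:=\big(\|m_2z_t\|^2+\|m_2z_{yy}\|^2\big)^{1/2}
\]
are finite by Step~2. Integration by parts and \eqref{L2} give
\begin{align*}
E_1^2&=-\iint\big(m_1^2zz_{yy}+2m_1m_{1,y}zz_y\big)\le M(E_2+CE_1),\\
E_2^2&=\|m_2F\|^2+2\iint m_2^2z_tz_{yy}\\
&=\|m_2F\|^2-\Big[\int_0^2m_2^2z_y^2\dd y\Big]_{t=0}^{t=T'}+\iint\big(2m_2m_{2,t}z_y^2-4m_2m_{2,y}z_tz_y\big)\\
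&\le M^2+2E_1^2+CE_1E_2 .
\end{align*}
The integrations by parts hold for smooth functions vanishing at $y=0$, and extend to $z$ by density and (F1). The second inequality gives $E_2\le C(M+E_1)$, and then the first gives $E_1\le CM$. Letting $T'\to T$, we bound the four norms of $z$ in $\|(z,k)\|_{\mathbb X}$ by $CM$.

\smallskip
\emph{Step 4: derivative of $k$.} Since $\xi\omega^2=\omega_1^2$ and $\omega^2=\omega_1\omega_2$, for almost every $t$ we have
\[
(\hat\omega k')^2=-\int_0^1\big((1-y)\omega^2z_y^2\big)_y\dd y\le C\int_0^1\big(\omega_1^2z_y^2+\omega_2^2z_{yy}^2\big)\dd y .
\]
Hence $\|\hat\omega k'\|_{L^2(0,T)}\le CM$, and \eqref{est} follows.
\end{proof}

\section{Study of the nonlinear system \eqref{s3}}\label{sec3}

\begin{lemma}\label{lip}
Assume \textup{(H)}. There are constants $C_1$ and $K_s$ such that, if $U,\tilde U\in\mathbb X$ have norms at most $R\le1/K_s$, then
\[
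\|\mathcal N(U)-\mathcal N(\tilde U)\|_{\mathbb Y}\le\big(C_1s^{-1/2}+K_sR\big)\|U-\tilde U\|_{\mathbb X}.
\]
\end{lemma}

\begin{proof}
Write $U=(z,k)$ and $\tilde U=(\tilde z,\tilde k)$. By \eqref{emb} and (F1),
\begin{equation}\label{sup}
\sup_Q|z|+\sup_t\|z_y(\cdot,t)\|_{L^2(0,1)}+\sup_t\xi|k|\le C_s\|U\|_{\mathbb X}.
\end{equation}
If $K_s$ is large, $U$ and $\tilde U$ therefore take values in $[-1,1]^2$, where $g$ is Lipschitz.

We have $\omega\le s^{-1/2}\omega_1$. Since $\alpha_y\le-s$, we also have $\omega\le\hat\omega e^{-sy}$, and so $\int_0^1\omega^2\dd y\le\hat\omega^2/s$. For every element of $\mathbb X$, it follows that
\begin{equation}\label{gain}
\|z\|_{\mathbb Y}+\|z_y\|_{\mathbb Y}+\|k\|_{\mathbb Y}+\|k'\|_{\mathbb Y}\le s^{-1/2}\|(z,k)\|_{\mathbb X}.
\end{equation}
Applied to $U-\tilde U$, this bounds the contribution of the first three terms of \eqref{N} by $C_1s^{-1/2}\|U-\tilde U\|_{\mathbb X}$, where $C_1$ depends only on the constants in (H).

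The last two terms of \eqref{N} come from bounded bilinear maps $\mathbb X\times\mathbb X\to\mathbb Y$. Indeed, by \eqref{sup},
\begin{align*}
\|k\tilde z_t\|_{\mathbb Y}&\le\sup_t\big(\xi^{1/2}|k|\big)\,\|\omega_2\tilde z_t\|_{L^2(Q)}\le C_s\|U\|_{\mathbb X}\|\tilde U\|_{\mathbb X},\\
\|k'\tilde z_y\|_{\mathbb Y}&\le\|\hat\omega k'\|_{L^2(0,T)}\,\sup_t\|\tilde z_y(\cdot,t)\|_{L^2(0,1)}\le C_s\|U\|_{\mathbb X}\|\tilde U\|_{\mathbb X}.
\end{align*}
They contribute at most $K_sR\|U-\tilde U\|_{\mathbb X}$ if $K_s$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{null}]
Fix first $s$ large, and then $R\in(0,1/K_s]$ small, so that
\[
C_1s^{-1/2}+K_sR\le\frac1{2C_0}.
\]
Let $\delta:=R/(2C_s)$, with $C_s$ as in \eqref{est}, and assume $d\le\delta$. On the closed ball $\mathcal B\subset\mathbb Y$ with center $0$ and radius $R/(2C_0)$, define
\[
\Gamma(F):=\mathcal N\big(\mathcal S(F,z_0,k_0)\big).
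\]
For $F\in\mathcal B$, \eqref{est} gives $\|\mathcal S(F,z_0,k_0)\|_{\mathbb X}\le R$. Since $\mathcal N(0)=0$, Lemma~\ref{lip} shows that $\Gamma(F)\in\mathcal B$. By the same lemma and the linearity of $\mathcal S$,
\[
\|\Gamma(F)-\Gamma(\tilde F)\|_{\mathbb Y}\le\frac1{2C_0}\|\mathcal S(F-\tilde F,0,0)\|_{\mathbb X}\le\frac12\|F-\tilde F\|_{\mathbb Y}.
\]
So $\Gamma$ has a fixed point $F$, and $U:=\mathcal S(F,z_0,k_0)$ solves \eqref{s3}. It vanishes at time $T$ by \eqref{zero}. Finally,
\[
\|U\|_{\mathbb X}\le C_0\|\mathcal N(U)\|_{\mathbb Y}+C_sd\le\tfrac12\|U\|_{\mathbb X}+C_sd,
\]
and \eqref{emb} gives the bound $Kd$. This proves Theorem~\ref{null}, and with it Theorem~\ref{main}.
\end{proof}

\section{Conclusion}\label{sec4}

Local controllability of the one-dimensional Fisher--Stefan system to smooth trajectories follows from one constant-coefficient Carleman estimate and one contraction. The trajectory enters the contraction only through the bounds in (H), and inequality \eqref{gain} replaces the analysis of the nonlocal adjoint system. The reaction term is never differentiated, which is why local Lipschitz continuity suffices. As in \cite{BEMP}, the result is local and makes no assertion about the sign of the controlled density.

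\end{document}
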